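# Closed Value Classes of Small Eluder Dimension Describe Only Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the standard assumptions for value iteration with general function approximation force linear dynamics. Suppose that a class of $\varepsilon$-eluder dimension $d$ contains the Bellman backup of every bounded value function. Then every transition distribution is within $\varepsilon$, in $\ell_1$, of the span of at most $d$ fixed transition distributions. The dimension bound is sharp. The result tolerates misspecification of order $\varepsilon/\sqrt d$, and the exponent of $d$ is optimal. The remaining generality of the framework lies in the features being unknown: features fixed in advance can require dimension $2^{\Omega(d)}$, and we nearly match this from above. For generalized linear classes, the main nonlinear example in this literature, the restriction is stronger. With a logistic, probit or exponential link, the MDP is tabular after aggregation into at most $d$ cells. Even under the weaker assumption of optimistic closure, a model with an intercept allows the optimal action-value function at most $d$ distinct values at each nonterminal step.

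## 1 Introduction

Much of the recent theory of reinforcement learning (RL) aims to move beyond the linear Markov decision process (MDP) of Jin et al. (2020). One prominent approach replaces linear regression in value iteration by regression over an arbitrary class $\mathcal F$ (Wang et al., 2020; Kong et al., 2021; Ishfaq et al., 2021; Agarwal et al., 2023; Zhao et al., 2024). Its guarantees rest on two assumptions. The class is *closed*, meaning that it contains the backup $r+PV$ of every bounded $V$. It also has small *eluder dimension* (Russo and Van Roy, 2013), or a small value of a variant of it. Neither assumption mentions linearity, and linear MDPs are presented as one special case. This leaves a basic question:

**Q1:** *Is there an MDP that satisfies these assumptions but is far from every low-dimensional linear MDP?*

We show that there is none. The eluder dimension of any closed class bounds the approximate rank of the transition kernel, with no loss in dimension or accuracy.

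The features in this representation depend on the MDP, so the learner need not know them. A nonlinear class could therefore still describe a *family* of MDPs that no single small feature map describes. This leads to a second question:

**Q2:** *When does a nonlinear class go beyond linear MDPs with known features? In particular, do generalized linear models do so?*

Some classes do, by an exponential factor. Convex classes do not, and neither do generalized linear models with the usual links. Our contributions are as follows.

- We prove that a closed class of eluder dimension $d$ forces approximate rank at most $d$ (Theorem 1). The tolerance to misspecification is optimal up to logarithmic factors (Theorem 2).
- We show that the dimension needed for known features is at most $d$ for convex classes, and is $\exp(\widetilde\Theta(d))$ in the worst case (Theorem 3).
- We prove that a closed generalized linear class in dimension $d$ permits at most $d$ distinct transition distributions, unless the inverse link is a polynomial on some interval (Theorem 4).
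- For the usual links, we obtain similar restrictions under the optimistic closure assumption of Wang et al. (2021) (Theorem 5). For the logistic link, we also show that misspecified backups are nearly linear in the given features, with error independent of $d$ (Theorem 6).

## 2 Related Work

**Expressiveness of linear MDPs.** The closest earlier result is Proposition 5.1 of Jin et al. (2020). It shows, under a nondegeneracy condition, that a *linear* class that is exactly closed under the backups of all policies forces linear transitions. Weisz et al. (2023) relate linear realizability of all policy values to linear MDPs through the range of action values at each state. Both results start from linear features, while Theorem 1 produces features from an arbitrary class. Lee and Oh (2024) show that a linear MDP with $S$ accessible states and at most $U$ successors per state-action pair has dimension at least $\lfloor S/U\rfloor$. Their proof selects rows of the kernel that form a triangular system. We use such a selection as well, with a separating functional in place of a newly reached state.

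**Eluder dimension.** Li et al. (2022) separate eluder dimension from generalized linear rank for function classes, without a closure requirement. Dong et al. (2021) show that small neural networks can have exponential eluder dimension. Jin et al. (2021) give a framework that contains both low Bellman rank (Jiang et al., 2017) and low eluder dimension. They require only ordinary Bellman completeness, to which our restrictions do not apply (Example 3). A factor $\sqrt d$ like the one in Theorem 1 appears in the study of misspecified features by Du et al. (2020) and Lattimore et al. (2020).

**Generalized linear RL.** Wang et al. (2021) analyze optimistic value iteration with generalized linear models under optimistic closure. They show that, for the identity link, this assumption is weaker than the linear MDP assumption. We are not aware of an earlier description of what it implies for nonlinear links.

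**Approximation theory.** Our duality argument is the one behind Smolyak's lemma on linear optimal recovery (see Bakhvalov, 1971). Greedy selection of interpolation points is standard (Barrault et al., 2004). The differencing argument in Theorem 4 is the classical proof that ridge functions in distinct directions are independent modulo polynomials (see Diaconis and Shahshahani, 1984).

## 3 Problem Setting

### 3.1 Notations

For a signed measure $\nu$, let $\|\nu\|_1=\sup_{|W|\le1}\int W\,d\nu$. For a feature map $\phi$, let $\operatorname{span}\phi$ be the space of functions $\theta^\top\phi$. We write $\|v\|_M=\sqrt{v^\top Mv}$. For $u,v\in\mathbb F_2^n$, let $\chi_u(v)=(-1)^{u\cdot v}$.

### 3.2 Episodic MDPs and Closed Classes

An episodic MDP has a measurable state space $\mathcal S$, actions $\mathcal A$, horizon $H$, kernels $P_h$ and rewards $r_h$. We scale rewards so that returns lie in $[0,1]$. Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ and $P_hV(x)=\int V\,dP_h(\cdot\mid x)$. Our results apply to each step separately, so we usually omit $h$.

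**Definition 1 (Closed class; Wang et al., 2020).** A class $\mathcal F\subseteq\mathbb R^{\mathcal X}$ is *$\zeta$-closed* if, for every measurable $V:\mathcal S\to[0,1]$, some $f\in\mathcal F$ satisfies $\|f-r-PV\|_\infty\le\zeta$. It is *closed* if this holds with $\zeta=0$.

**Definition 2 (Eluder dimension; Russo and Van Roy, 2013).** A point $x$ is *$\varepsilon$-independent* of $x_1,\dots,x_t$ if some $f,f'\in\mathcal F$ satisfy
$$\sum_{i\le t}(f-f')(x_i)^2\le\varepsilon^2,\qquad |(f-f')(x)|>\varepsilon .$$
The dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for some $\varepsilon'\ge\varepsilon$, every point is $\varepsilon'$-independent of its predecessors.

**Definition 3 (Approximately linear kernel).** The kernel $P$ is *$\eta$-linear in* $\phi:\mathcal X\to\mathbb R^m$ if there are finite signed measures $\mu_1,\dots,\mu_m$ such that
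$$\Big\|P(\cdot\mid x)-\sum_{i\le m}\phi_i(x)\mu_i\Big\|_1\le\eta\quad\text{for all }x .$$
The least $m$ for which such a $\phi$ exists is $\operatorname{rank}_\eta(P)$.

This is the notion of transition error used by Jin et al. (2020). When $\phi$ is unknown, the model is called a low-rank MDP. Appending $r$ to $\phi$ makes the reward linear as well.

## 4 Limitations of Closed Classes

The following theorem answers Q1. It places no other condition on the class, the states or the actions.

**Theorem 1.** *Let $\mathcal F$ be $\zeta$-closed, let $d=\dim_E(\mathcal F,\varepsilon)$ be finite, and suppose that $2\zeta\sqrt d\le\varepsilon$. Then there are $m\le d$ pairs $x_1,\dots,x_m$ and a map $\phi:\mathcal X\to\mathbb R^m$ such that*
$$\Big\|P(\cdot\mid x)-\sum_{i\le m}\phi_i(x)P(\cdot\mid x_i)\Big\|_1\le\eta:=\varepsilon+2\zeta\quad\text{for all }x .$$
*In particular, $\operatorname{rank}_\eta(P)\le d$. After a change of basis, the features and measures satisfy $\|\phi(x)\|_2\le1+\eta$ and $\|\int W\,d\mu\|_2\le\sqrt m$ for all $|W|\le1$.*

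**Discussion of Theorem 1.** There is a converse. If $P$ is $\eta$-linear in $m$ features and $\eta\le1$, then $\{r+g:g\in\operatorname{span}\phi,\ \|g\|_\infty\le2\}$ is $\eta$-closed. Its eluder dimension is $O(m\log(2+m/\varepsilon))$ by Lemma D.2. Thus closed classes of small eluder dimension and approximately low-rank kernels describe the same environments.

The bound $m\le d$ is attained. Let $S$ pairs lead deterministically to $S$ distinct states, let $r=0$, and take $\mathcal F=[0,1]^{\mathcal X}$. Both the eluder dimension and the approximate rank equal $S$ at every scale below $1$.

The condition on $\zeta$ cannot be substantially relaxed, even for linear classes.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every sufficiently large $m$, there are a kernel $P$ and a $\zeta$-closed class $\mathcal F$ of linear functions such that*
$$\zeta\le\frac{C\log m}{\sqrt m},\qquad \dim_E(\mathcal F,1/4)\le Cm\log m,\qquad \operatorname{rank}_{1/2}(P)\ge m^{(\log_2m)/4}.$$

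Hence Theorem 1 becomes false if $\sqrt d$ is replaced by $d^{1/2-c}$ for any $c>0$, even if the rank may be any polynomial in $d$.

**Corollary 1.** *Suppose that there are pairs $x_1,\dots,x_N$ and disjoint sets $E_1,\dots,E_N$ with $P(E_i\mid x_i)\ge3/4$. Then every $\zeta$-closed class with $\zeta<1/8$ satisfies*
$$\dim_E(\mathcal F,1/4)\ge\min\{N,\ 1/(64\zeta^2)\}.$$

**Example 1 (Deterministic environments).** One can take $N$ to be the number of successor states.

**Example 2 (Linear control).** Let $s'=s+a+\xi$ in $\mathbb R^n$, where $\xi\sim\mathcal N(0,I/16)$. The Gilbert–Varshamov bound gives $e^{n/8}$ points of $\{\pm1\}^n$ at pairwise distance at least $\sqrt n$. The open balls of radius $\sqrt n/2$ around them are disjoint. With $a=0$, the next state stays in its ball with probability at least $3/4$, by Markov's inequality. Every closed class therefore has eluder dimension at least $e^{n/8}$.

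Theorem 1 also extends to assumptions that are common in policy optimization.

**Corollary 2.** *Let $\mathcal A$ be finite, let $q$ be a bounded measurable function on $\mathcal X$, and set $w(s)=\max_aq(s,a)-\min_aq(s,a)$. Suppose that Definition 1 is required only for the functions $V(s)=\mathbb E_{a\sim\pi(s)}q(s,a)$, where $\pi$ ranges over all randomized policies. Then the approximation in Theorem 1 holds with $\|\nu\|_1$ replaced by $\int w\,d|\nu|$.*

For classes closed under the backups of all policies, $q$ can be any member of the next step's class. For classes that contain $Q_h^\pi$ for every $\pi$, one can take $q=Q^*_{h+1}$.

## 5 Known and Unknown Features

We now ask for features that depend only on $\mathcal F$. Call $\phi$ *$\eta$-universal for $\mathcal F$* if every MDP for which $\mathcal F$ is closed has a kernel that is $\eta$-linear in $\phi$.

**Theorem 3.** *Let $\mathcal F\subseteq[0,2]^{\mathcal X}$ and $1\le d=\dim_E(\mathcal F,\varepsilon)<\infty$.*

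1. *If $\mathcal F$ is convex, it has an $\varepsilon$-universal feature map of dimension at most $d$.*
2. *In general, $\mathcal F$ has a $4d\varepsilon$-universal feature map of dimension at most $\lceil2\sqrt d/\varepsilon\rceil^d$.*
3. *For every $n\ge2$, some class has eluder dimension at most $3(n+1)$ at every scale, while each of its $1/2$-universal feature maps has dimension at least $\frac34 2^n$.*

**Discussion of Theorem 3.** By part 3, algorithms for closed classes do solve problems that cannot be solved by fixing a small feature map. By Theorem 1, all of these are representation learning problems in approximately low-rank MDPs. The class in part 3 is built from parities. The next section shows that the usual nonlinear example gives no such advantage.

## 6 Generalized Linear Classes

A *link* is a continuous, strictly increasing map $\sigma$ from $\mathbb R$ onto an open interval $J$. We write $\psi=\sigma^{-1}$. A *generalized linear class* is any subset of $\{\sigma(\theta^\top\phi):\theta\in\mathbb R^d\}$. In this section, $d$ denotes the dimension of $\phi$.

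**Definition 4 (Saturating link).** A link is *saturating* if it is real analytic, $\sigma'>0$ everywhere, and $J\ne\mathbb R$.

The logistic, probit, complementary log-log, exponential and softplus links are saturating. So are their increasing affine rescalings.

### 6.1 Closure under All Value Functions

**Theorem 4.** *Suppose that a generalized linear class in dimension $d$ is closed.*

1. *If $\psi$ is not a polynomial on any open interval, there are at most $d$ distinct distributions $P(\cdot\mid x)$.*
2. *If $\sigma$ is saturating, $\mathcal X$ splits into at most $d$ cells on which both $r$ and $P$ are constant. The indicator of each cell lies in $\operatorname{span}\phi$. Hence $r$ and $P$ are exactly linear in the given features.*

**Discussion of Theorem 4.** The polynomial exception is necessary. If $\psi$ is a polynomial of degree $p$, then any linear MDP with $m$ features has a closed generalized linear class, whose features are the $\binom{m+p}{p}$ monomials of degree at most $p$.

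If part 2 applies at every step and the features are bounded, the learner can discard the link. After the standard normalization of $\phi$ by John's theorem, algorithms for linear MDPs apply directly. Their guarantees do not involve the ratio $\sup\sigma'/\inf\sigma'$, which enters the usual bound on the eluder dimension of a generalized linear class.

### 6.2 Closure under Bonuses

Optimistic value iteration backs up only the functions that it constructs. For this reason, Wang et al. (2021) require closure only for members of the class plus an elliptical bonus. Write $\mathcal T_hg=r_h+P_h[\max_ag(\cdot,a)]$.

**Assumption 1 (Closure under small bonuses).** For every $f\in\mathcal F_{h+1}$ and every $M\succeq0$, there is a $\gamma_0>0$ such that $\mathcal T_h(f+\gamma\|\phi_{h+1}\|_M)\in\mathcal F_h$ for all $\gamma\in[0,\gamma_0]$.

Optimistic closure also covers large bonuses, with clipping. It implies Assumption 1 whenever the features are bounded and the class stays bounded away from the clipping level.

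**Theorem 5.** *Let $\mathcal F_h$ be a generalized linear class in dimension $d$ with a saturating link. Suppose that Assumption 1 holds, and let $f\in\mathcal F_{h+1}$.*

1. *Suppose that $\|\phi_{h+1}\|_M$ is a positive constant for some $M$, as is the case with an intercept or with features of unit norm. Then $\mathcal T_hf$ takes at most $d$ values and lies in $\operatorname{span}\phi_h$.*
2. *Suppose instead that $\mathcal X$ is finite, $\phi_{h+1}$ never vanishes, and $\sigma$ is bounded. Then $\mathcal T_hf$ takes at most $d^2$ values.*

*In particular, these conclusions hold for $Q_h^*$ whenever $Q^*_{h+1}\in\mathcal F_{h+1}$.*

A bound on the number of values cannot survive misspecification, since $\psi(y+\gamma)$ can be approximated by polynomials in $y$. For the logistic link, linearity does survive.

**Theorem 6.** *Let $\sigma(z)=1/(1+e^{-z})$, and let $\delta,\gamma_0>0$ satisfy $2\delta+\gamma_0<1$. There are $C,\alpha>0$, depending only on $\delta$ and $\gamma_0$, with the following property. Let $\phi$ have any finite dimension, and let $y:\mathcal X\to[\delta,1-\delta-\gamma_0]$. Suppose that for every $\gamma\in[0,\gamma_0]$ some $\theta_\gamma$ satisfies*
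$$\|y+\gamma-\sigma(\theta_\gamma^\top\phi)\|_\infty\le\zeta .$$
*Then some $\theta$ satisfies $\|y-\theta^\top\phi\|_\infty\le C\zeta^\alpha$.*

Adding a constant to a value function adds the same constant to its backup. Theorem 6 thus applies to backups in the stated range under approximate closure, or under an approximate form of Assumption 1 with an intercept.

The next example shows that the bonuses cause these restrictions.

**Example 3 (Ordinary Bellman completeness).** Let $s'=s+b_a$ in $\mathbb R^n$, with finitely many actions and zero reward before the last step. Set $\phi(s,a)=(1,s+b_a)$, and let the last reward be a generalized linear function of $\phi$. Then
$$\mathcal T_h\,\sigma(\theta^\top\phi)(s,a)=\sigma\big(\theta_0+\max_{a'}\theta_1^\top b_{a'}+\theta_1^\top(s+b_a)\big),$$
where $\theta=(\theta_0,\theta_1)$. The class contains the backups of its own members. Yet $Q_h^*$ can take a continuum of values, and the kernel has infinite rank.

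## 7 Conclusion

A closed value class of small eluder dimension exists only when the transition kernel has small approximate rank. Such a class can describe exponentially many candidate features. Convex classes, and generalized linear classes with the usual links, reduce to linear MDPs with known features.

For generalized linear classes, strong restrictions already follow from closure under small bonuses. We have not settled the corresponding question for an arbitrary class that is closed only under its own bonuses. Example 3 shows that some closure beyond ordinary Bellman completeness is necessary.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

Write $P_x=P(\cdot\mid x)$. Given $x_1,\dots,x_t$, let $L_t$ be the span of $P_{x_1},\dots,P_{x_t}$, with $L_0=\{0\}$. If some $x$ has $\operatorname{dist}(P_x,L_t)>\eta$, choose it as $x_{t+1}$. Otherwise stop.

Consider a choice made with $t\le d$. The measures $P_{x_1},\dots,P_{x_{t+1}}$ have densities with respect to their sum $\nu$. By the Hahn–Banach theorem and the duality $L^1(\nu)^*=L^\infty(\nu)$, there is a measurable $W$ with $|W|\le1$ such that
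$$PW(x_i)=0\quad(i\le t),\qquad PW(x_{t+1})>\varepsilon+2\zeta .$$
The positive and negative parts $W_+$ and $W_-$ take values in $[0,1]$. Choose $f,f'\in\mathcal F$ within $\zeta$ of $r+PW_+$ and $r+PW_-$. Then $\|f-f'-PW\|_\infty\le2\zeta$, so
$$\sum_{i\le t}(f-f')(x_i)^2\le4\zeta^2d\le\varepsilon^2,\qquad (f-f')(x_{t+1})>\varepsilon .$$
Thus $x_{t+1}$ is $\varepsilon$-independent of its predecessors. Choosing $d+1$ points would contradict the definition of $d$, so the process stops at some $m\le d$. Let $\phi(x)$ be the coefficient vector of a point of $L_m$ nearest to $P_x$. This proves the approximation.

By John's theorem, $L_m$ has a Euclidean norm $|\cdot|$ with $|\cdot|\le\|\cdot\|_1\le\sqrt m\,|\cdot|$. Let $\mu_1,\dots,\mu_m$ be an orthonormal basis. Each approximating measure has $\ell_1$ norm at most $1+\eta$, which gives $\|\phi(x)\|_2\le1+\eta$. For $|W|\le1$, integration against $W$ has norm at most $\sqrt m$ with respect to $|\cdot|$. This gives the second bound. ∎

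### A.2 Proof of Theorem 2

Let $n=\lceil(\log_2m)^2\rceil$ and $N=2^n-1$. Index the pairs by $x\in\mathbb F_2^n\setminus\{0\}$ and the next states by $s\in\mathbb F_2^n$. Set $r=0$ and
$$P(s\mid x)=2^{-n}(1+\chi_x(s)).$$
Below, expectations and $L^p$ norms over $s$ use the uniform distribution.

**The class.** With $\widehat V(x)=\mathbb E[V\chi_x]$, we have $PV(x)=\widehat V(0)+\widehat V(x)$. Parseval's identity gives $\sum_x\widehat V(x)^2\le1$. Let $L\subseteq\mathbb R^N$ be the $m$-dimensional subspace from Lemma D.1, and set
$$\mathcal F=\{f\in L+\mathbb R\mathbf 1:\|f\|_\infty\le2\}.$$
For large $m$, this class is $\zeta$-closed with $\zeta=O(\sqrt{n/m})\le1$. Lemma D.2 bounds its eluder dimension.

**The rank.** Suppose that $P$ is $1/2$-linear in $k-1$ features. Subtract $1$ from the densities of the approximating measures. This gives functions $q_x$ in a space $Q$ of dimension at most $k$, with
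$$\|q_x-\chi_x\|_{L^1}\le1/2,\qquad\|q_x\|_{L^1}\le3/2 .$$
Let $(e_i)$ be an Auerbach basis of $Q$ in $L^1$ (Lemma D.3). The set $G=\{s:\sum_i|e_i(s)|\le4k\}$ has probability at least $3/4$, by Markov's inequality. On $G$ we have $|q_x|\le6k$.

Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1_Gq:q\in Q\}$. Then
$$\tfrac14\le\Pr(G)-\tfrac12\le\mathbb E[\mathbf 1_Gq_x\chi_x]\le6k\,\|\Pi\chi_x\|_{L^2}.$$
The characters are orthonormal, so $\sum_x\|\Pi\chi_x\|_{L^2}^2\le k$. Therefore $k^3\ge N/576$. For large $m$, this gives $k-1\ge m^{(\log_2m)/4}$. ∎

### A.3 Proof of Corollary 1

Let $d=\dim_E(\mathcal F,1/4)$, and suppose that $d<1/(64\zeta^2)$. Theorem 1 gives a signed kernel $\widetilde P$ of rank at most $d$ with error $\eta<1/2$. The matrix $B_{ij}=\widetilde P(E_j\mid x_i)$ satisfies
$$\sum_j|B_{ij}-\mathbf 1\{i=j\}|\le\eta+\tfrac14+\tfrac14<1 .$$
Hence $B$ is invertible, and $d\ge N$. ∎

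### A.4 Proof of Corollary 2

Repeat the selection of Section A.1 with the measures $w\cdot P_x$. For a separating function $W$, set $V_\pm=\min_aq(\cdot,a)+wW_\pm$. The function $V_\pm$ arises from the policy that plays a maximizing action with probability $W_\pm(s)$ and a minimizing action otherwise. Since $V_+-V_-=wW$, the rest of the argument is unchanged. ∎

## B Proof of Theorem 3

Take a longest sequence $z_1,\dots,z_k$ in which each point is $\varepsilon$-independent of its predecessors. Then $k\le d$. Since the sequence cannot be extended, all $f,f'\in\mathcal F$ satisfy
$$\sum_{i\le k}(f-f')(z_i)^2\le\varepsilon^2\quad\Longrightarrow\quad\|f-f'\|_\infty\le\varepsilon.\tag{B.1}$$

**Part 1.** The set $K=\mathcal F-\mathcal F$ is convex, symmetric and bounded. Its gauge is a norm on its linear span. Let $Z$ be the subspace of functions in this span that vanish at every $z_i$.

Fix $x$. By (B.1), evaluation at $x$ has norm at most $\varepsilon$ on $Z$. Extend it to a functional $\ell_x$ of norm at most $\varepsilon$ on the whole span. The functional $g\mapsto g(x)-\ell_x(g)$ vanishes on $Z$, so it equals $\sum_i\phi_i(x)g(z_i)$ for some coefficients $\phi_i(x)$. Thus
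$$\Big|g(x)-\sum_i\phi_i(x)g(z_i)\Big|\le\varepsilon\quad\text{for all }g\in K .$$
The map $\phi$ depends only on $\mathcal F$. If $\mathcal F$ is closed for $(r,P)$, then $PW\in K$ for every $|W|\le1$. Taking the supremum over $W$ gives $\|P_x-\sum_i\phi_i(x)P_{z_i}\|_1\le\varepsilon$.

**Part 2.** Partition $[0,2]^k$ into cubes of side at most $\varepsilon/\sqrt d$. For each cube that contains a vector $(f(z_i))_{i\le k}$ with $f\in\mathcal F$, choose one such $f$. By (B.1), the chosen functions form an $\varepsilon$-net of $\mathcal F$ in the supremum norm. There are at most $\lceil2\sqrt d/\varepsilon\rceil^d$ of them. Use them as the coordinates of $\phi$.

Suppose that $\mathcal F$ is closed for $(r,P)$. Let $\widetilde P_x\in L_m$ be the approximation from Theorem 1. Take an Auerbach basis $\mu_1,\dots,\mu_m$ of $L_m$. As in Section A.1, its coordinate functionals are represented by functions $W_j$ with $|W_j|\le1$. Hence
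$$\widetilde P_x=\sum_j\widetilde PW_j(x)\,\mu_j .$$
Each $\widetilde PW_j$ is within $\varepsilon$ of $PW_j\in\mathcal F-\mathcal F$. It is therefore within $3\varepsilon$ of a difference $g_j$ of two coordinates of $\phi$. It follows that
$$\Big\|P_x-\sum_jg_j(x)\mu_j\Big\|_1\le\varepsilon+3m\varepsilon\le4d\varepsilon .$$

**Part 3.** Index the pairs by $x\in\mathbb F_2^n$. For $u\in\mathbb F_2^n$, consider the MDP with zero reward in which $x$ leads deterministically to the state $\chi_u(x)\in\{\pm1\}$. Let $\mathcal F$ consist of all functions $a+b\chi_u$ with values in $[0,1]$. This class is closed for each of these MDPs.

Let $\phi$ be $1/2$-universal, with dimension $D$. Testing against $W(s)=s$ shows that every $\chi_u$ is within $1/2$ of $\operatorname{span}\phi$ in the supremum norm. In $L^2$ of the uniform distribution, its projection onto this span therefore has squared norm at least $3/4$. Summing over the $2^n$ characters gives $D\ge\frac342^n$.

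It remains to bound the eluder dimension. Suppose that $x_t$ is $\varepsilon'$-independent of its predecessors, with witness $g=f-f'$. We can write $g=a+b\chi_u+c\chi_v$ with $u,v$ linearly independent, allowing zero coefficients. The map $x\mapsto(u\cdot x,v\cdot x)$ defines four cells, and $g$ is constant on each. Its four values satisfy
$$g_{00}+g_{11}=g_{01}+g_{10}.$$

The cell of $x_t$ contains no predecessor, because $|g(x_t)|>\varepsilon'$. If each other cell contained at least three predecessors, the identity above and Cauchy–Schwarz would give
$$g(x_t)^2\le3\sum_{\text{other cells}}g_{\text{cell}}^2\le\sum_{i<t}g(x_i)^2\le\varepsilon'^2,$$
which is a contradiction. So some other cell contains at most two predecessors. The union of any two cells is an affine hyperplane. Hence there is an affine function $A_t:\mathbb F_2^n\to\mathbb F_2$ that equals $1$ at $x_t$ and at no more than two predecessors.

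Now place the vectors $(1,x_t)\in\mathbb F_2^{n+1}$ into three buckets, in order. At time $t$, the function $A_t$ vanishes on all points of at least one bucket. The vector $(1,x_t)$ lies outside the span of that bucket, and we place it there. Each bucket stays linearly independent, so the sequence has length at most $3(n+1)$. ∎

## C Proofs for Section 6

We first restrict the line segments that a generalized linear class can contain.

**Lemma C.1.** *Let $\sigma$ be saturating with range $J=(a,b)$, and let $\phi:\mathcal X\to\mathbb R^d$. Let $y$ and $g>0$ be functions on $\mathcal X$. Suppose that $y+\gamma g$ has the form $\sigma(\theta_\gamma^\top\phi)$ for every $\gamma\in[0,\gamma_0]$, where $\gamma_0>0$.*

1. *If $a$ is finite, $(y-a)/g$ takes at most $d$ values. If $b$ is finite, so does $(b-y)/g$.*
2. *If $g$ is constant, $y$ takes at most $d$ values, and every function of $y$ lies in $\operatorname{span}\phi$.*

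*Proof.* Suppose that $a$ is finite. The other case is symmetric. Put
$$u_x(\gamma)=\psi(y(x)+\gamma g(x)),\qquad\tau_x=\frac{y(x)-a}{g(x)}>0 .$$
The function $u_x$ is analytic on $(-\tau_x,\gamma_0)$ and tends to $-\infty$ as $\gamma\downarrow-\tau_x$.

We claim that functions $u_x$ with distinct $\tau_x$ are linearly independent on $[0,\gamma_0]$. Consider a finite linear relation among them with all coefficients nonzero, and let $\tau$ be the smallest $\tau_x$ involved. By analyticity, the relation holds on $(-\tau,\gamma_0)$. As $\gamma\downarrow-\tau$, exactly one term diverges, which is impossible.

On $[0,\gamma_0]$ we have $u_x(\gamma)=\theta_\gamma^\top\phi(x)$, so the functions $u_x$ span a space of dimension at most $d$. This proves part 1.

If $g$ is constant, it follows that $y$ takes values $y_1,\dots,y_k$ with $k\le d$. By the independence just shown, the vectors $(\psi(y_j+\gamma g))_{j\le k}$ span $\mathbb R^k$ as $\gamma$ varies. Every function of $y$ is thus a linear combination of the functions $\psi(y+\gamma g)\in\operatorname{span}\phi$. ∎

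### C.1 Proof of Theorem 4

**Part 1.** Suppose that $P_{x_0},\dots,P_{x_d}$ are distinct. For each two of them, choose a set to which they assign different probabilities. A generic small linear combination $W$ of the indicators of these sets has $|W|\le1$ and distinct values $g_i=PW(x_i)$.

There are coefficients $\lambda_i$, not all zero, with $\sum_i\lambda_i\phi(x_i)=0$. Relabel so that $\lambda_0\ne0$. Applying closure to $V=c+tW$ gives
$$\sum_{i=0}^d\lambda_i\,\psi\big(r(x_i)+c+tg_i\big)=0$$
for all $(c,t)$ near $(1/2,0)$.

For small $\tau$ and $j=1,\dots,d$, apply the finite difference in $(c,t)$ with step $\tau(-g_j,1)/(g_0-g_j)$. This operator annihilates term $j$, and it acts on term $0$ as the one-variable difference $\Delta_\tau$. The operators commute. Hence $\Delta_\tau^d\psi(y)=0$ for all small $\tau$ and all $y$ near $r(x_0)+1/2$.

On a smaller interval, the same identity holds for sufficiently narrow mollifications of $\psi$. Dividing by $\tau^d$ and letting $\tau\to0$ shows that these are polynomials of degree less than $d$. So is their uniform limit $\psi$, which contradicts the hypothesis.

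**Part 2.** Call two pairs equivalent if they have the same reward and the same transition distribution. Take finitely many inequivalent pairs. As in part 1, a generic small nonnegative combination $V$ of indicators takes values in $[0,1/2]$ and makes $y=r+PV$ distinct at these pairs.

Closure gives $y+\gamma\in\mathcal F$ for $\gamma\in[0,1/2]$. By Lemma C.1, $y$ takes at most $d$ values. Hence there are at most $d$ equivalence classes. Now choose $V$ to separate all of them. The classes are then the level sets of $y$, so their indicators lie in $\operatorname{span}\phi$. Both $r$ and $x\mapsto P_x$ are linear combinations of these indicators. ∎

### C.2 Proof of Theorem 5

In part 1, let $\|\phi_{h+1}\|_M=c>0$. Then $\mathcal T_hf+\gamma c\in\mathcal F_h$ for all small $\gamma\ge0$, and part 2 of Lemma C.1 applies.

In part 2, take $M=I$. For each state $s$, the function
$$\gamma\mapsto\max_a\big\{f(s,a)+\gamma\|\phi_{h+1}(s,a)\|_2\big\}$$
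is a maximum of finitely many affine functions with positive slopes. There are finitely many states, so all of these maxima are affine on a common interval $[0,\gamma_1]$. On this interval, the backup equals $y+\gamma g$ with $y=\mathcal T_hf$ and $g>0$.

Both endpoints of $J=(a,b)$ are finite. By Lemma C.1, the pair $\big((y-a)/g,\ (b-y)/g\big)$ takes at most $d^2$ values. The ratio of its entries determines $y$. ∎

### C.3 Proof of Theorem 6

All constants below depend only on $\delta$ and $\gamma_0$. If $\zeta=0$, Lemma C.1 applies. If $\zeta>\delta/2$, take $\theta=0$ and enlarge $C$. So assume $0<\zeta\le\delta/2$.

Here $\psi(w)=\log w-\log(1-w)$, and $\psi'\le4/\delta$ on $[\delta/2,1-\delta/2]$. Therefore
$$\|\psi(y+\gamma)-\theta_\gamma^\top\phi\|_\infty\le\eta:=4\zeta/\delta\le2 .$$
Let $\rho$ be any finitely supported signed weight on $\mathcal X$ with $\sum_x|\rho(x)|\le1$ and $\sum_x\rho(x)\phi(x)=0$. Define
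$$G(\gamma)=\sum_x\rho(x)\,\psi(y(x)+\gamma).$$
On $[0,\gamma_0]$ we have $|G|\le\eta$ and $|G''|\le\delta^{-2}$. Put $t=\gamma_0\sqrt\eta/4\le\gamma_0/2$. For every $\gamma$ in the interval, one of $\gamma\pm t$ also lies in it. Taylor's theorem gives
$$|G'(\gamma)|\le\frac{2\eta}{t}+\frac{t}{2\delta^2}\le C_1\sqrt\zeta .$$

The derivative extends to the rational function
$$R(z)=\sum_x\rho(x)\left(\frac1{z+y(x)}-\frac1{z+y(x)-1}\right),$$
whose poles lie in $[-1,-\delta]\cup[\gamma_0+\delta,1]$. Let $\Omega$ be the disc $|z|<3$ with the closed $\delta/2$-neighborhoods of these two segments removed. This domain contains $[0,\gamma_0]$ and the circle $|z|=2$, and $|R|\le4/\delta$ on it. By Lemma D.4, $|R|\le C_2\zeta^\alpha$ on that circle, for some $\alpha>0$.

The polynomial $p(z)=z(z-1)/2$ satisfies $p(-y)-p(1-y)=y$. By the residue theorem,
$$\Big|\sum_x\rho(x)y(x)\Big|=\Big|\frac1{2\pi i}\oint_{|z|=2}p(z)R(z)\,dz\Big|\le C\zeta^\alpha .$$
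By linear programming duality, every finite set $\mathcal X_0\subseteq\mathcal X$ thus admits a $\theta$ with $|y-\theta^\top\phi|\le C\zeta^\alpha$ on $\mathcal X_0$.

Finally, restrict $\theta$ to the span of the feature vectors, and consider the finite sets $\mathcal X_0$ whose features span that space. The corresponding sets of feasible $\theta$ are compact and have the finite intersection property. Any point in their intersection satisfies the bound on all of $\mathcal X$. ∎

## D Technical Lemmas

**Lemma D.1 (Garnaev and Gluskin, 1984).** *For $1\le m\le N$, there is an $m$-dimensional subspace $L\subseteq\mathbb R^N$ such that every $v$ with $\|v\|_2\le1$ is within $C\sqrt{\log(eN/m)/m}$ of $L$ in $\ell_\infty$. The constant $C$ is absolute.*

**Lemma D.2 (Russo and Van Roy, 2013).** *A class of functions that are bounded by $B$ and lie in an $m$-dimensional linear space has $\varepsilon$-eluder dimension $O(m\log(2+mB/\varepsilon))$.*

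This is their bound for linear classes, applied after John's theorem has been used to obtain $\|\phi\|_2\le1$ and $\|\theta\|_2\le B\sqrt m$.

**Lemma D.3 (Auerbach's lemma).** *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*

**Lemma D.4 (Two-constants theorem; see Ransford, 1995, Section 4.3).** *Let $\Omega\subset\mathbb C$ be a bounded domain, let $I\subset\Omega$ be a closed segment of positive length, and let $K\subset\Omega$ be compact. There is a $\beta\in(0,1]$ with the following property. If $R$ is holomorphic on $\Omega$, $|R|\le M$ on $\Omega$, and $|R|\le\eta\le M$ on $I$, then $|R|\le\eta^\beta M^{1-\beta}$ on $K$.*
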